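# A Cooling Limit for Annealed Stochastic Gradient Thermostats at Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Santa (Chen et al., 2016) turns a stochastic gradient thermostat into an optimizer by lowering its temperature. Once tuned, its bias bound would give an average excess loss of order $L^{-2/3}$ after $L$ steps. We study its symmetric splitting scheme with a constant step size $h$ and bounded, non-vanishing gradient noise, and obtain two results.

*i)* With a constant preconditioner, on any smooth potential with quadratic growth and from a non-optimal start, the average excess loss is at least of order $L^{-1/2}$. This holds uniformly over $h\le(\log L)^{-2}$, deterministic schedules of bounded temperature, and burn-in lengths. The order is attained.

*ii)* With the RMSprop preconditioner and any fixed $h$, we find the exact almost sure rate and constant of the exploration stage on runs that approach a nondegenerate global minimizer. Here we assume bounded gradients, symmetric i.i.d. noise, and monotone cooling that is at least polynomial. For inverse temperatures $t^\gamma$ the rate is $L^{-\min(\gamma,1)/2}$. At zero temperature the thermostat becomes AdaGrad.

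## 1 Introduction

Mini-batch noise heats a stochastic gradient sampler. A thermostat removes this heat by learning a friction coefficient that keeps the kinetic energy at a target temperature (Jones and Leimkuhler, 2011; Ding et al., 2014). Santa (Chen et al., 2016) sends the target to zero in order to optimize. Its analysis bounds the average excess loss by a term that vanishes under fast cooling, plus $O(1/(Lh)+h^2)$. This raises the question of how cold a thermostat can actually become in $L$ steps.

We find that the feedback rule itself sets a limit. Absorbing noise at a lower temperature requires more friction, but friction grows only by accumulating kinetic energy. A particle that moves enough to build up friction also incurs loss. Balancing these effects gives the order $L^{-1/2}$.

Our first result makes this a lower bound for the discrete algorithm with a constant preconditioner. It applies to smooth, possibly non-convex potentials with quadratic growth under non-vanishing noise. It allows the schedule, the burn-in and a small constant step size to be tuned to the horizon. It rules out the tuned rate $L^{-2/3}$ even on a one-dimensional quadratic.

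Our second result identifies what the algorithm does at a fixed step size, with its RMSprop preconditioner. For bounded gradients, symmetric noise and monotone, at least polynomial cooling, the thermostat asymptotically divides each step by the root of a discounted sum of squared gradients. The temperature acts only as the discount rate. This gives an exact formula for the loss, whose constant does not involve the curvature.

Section 2 reviews the algorithm and earlier work. Section 3 states the results and Section 4 illustrates them. All proofs are in the Supplementary Material.

## 2 Preliminaries

Let $U:\mathbb R^p\to\mathbb R$ have global minimizer $\theta^*$ and minimum $\bar U$, and let $\hat U=\frac1L\sum_{t=1}^LU(\theta_t)$. The *bias* is $\mathbb E\hat U-\bar U$ and the *MSE* is $\mathbb E(\hat U-\bar U)^2$. Products, powers and functions of vectors act element-wise. We write $\mathcal F_t$ for the history through step $t$, and $\mathbb E_t$ for conditional expectation given it. The stochastic gradient is
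$$\tilde f_t=f_t+\xi_t,\qquad f_t=\nabla U(\theta_{t-1}).$$

**The algorithm.** We study the recommended symmetric splitting scheme, in the form given as Algorithms 3–5 of Chen et al. (2016). Put $\eta=h^2$, let $\beta_t\in(0,\infty]$ be the inverse temperatures, and let $t_b$ be the burn-in time. Steps $t<t_b$ form the *exploration* stage and the others form the *refinement* stage. Set $\tau_t=\mathbf 1_{t<t_b}\,\eta/\beta_t$. Then
$$
\begin{aligned}
v_t&=\rho v_{t-1}+(1-\rho)\tilde f_t^2/N^2, & g_t&=(\lambda+\sqrt{v_t})^{-1/2},\\
a_t&=\alpha_{t-1}+\mathbf 1_{t<t_b}(u_{t-1}^2-\tau_t)/2, & F_t&=-\eta g_t\tilde f_t+\sqrt{2h\tau_tg_{t-1}}\,\zeta_t,\\
u_t&=e^{-a_t}u_{t-1}+e^{-a_t/2}F_t, & \alpha_t&=a_t+\mathbf 1_{t<t_b}(u_t^2-\tau_t)/2,\\
\theta_t&=\theta_{t-1}+g_t(u_{t-1}+u_t)/2 .
\end{aligned}\tag{1}
$$
Here $\lambda,N>0$, $\rho\in[0,1]$, and $\zeta_t$ is a standard normal vector independent of $(\mathcal F_{t-1},\xi_t)$. The initialization is $v_0=0$, $u_0\sim\mathcal N(0,\eta I)$ and $\alpha_0=hC_0$ with $C_0\ge0$. The choice $\rho=1$ gives a constant preconditioner.

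Define $m_t=e^{a_t/2}$, $\bar\tau_t=(\tau_t+\tau_{t+1})/2$ and $\chi_t=(\mathbf 1_{t<t_b}+\mathbf 1_{t+1<t_b})/2$. The momentum and the friction $a_t$ then satisfy
$$m_tu_t-m_t^{-1}u_{t-1}=F_t,\qquad a_{t+1}=a_t+\chi_tu_t^2-\bar\tau_t.\tag{2}$$

**The existing bound.** For unbiased gradients and a constant preconditioner, Theorem 2 of Chen et al. (2016) bounds the bias of the exploration stage by a constant times
$$\frac1L\sum_{t=1}^L\int e^{-\beta_t(U-\bar U)}\,d\theta+\frac1{Lh}+h^2.\tag{3}$$
That theorem assumes well-behaved solutions of certain Poisson equations, following Chen, Ding and Carin (2015). If $U$ has quadratic growth, then $\beta_t=t^4$ and $h=L^{-1/3}$ make (3) of order $L^{-2/3}$.

**Related work.** Gradient noise gives stochastic gradient Langevin dynamics a bias of order $h$ (Vollmer et al., 2016). Thermostats are designed to cancel such a term, and their convergence at a fixed temperature was analyzed by Leimkuhler et al. (2020). Classical limits on annealing come from energy barriers (Hajek, 1988), as do recent rates for higher-order Langevin annealing (Wang and Zhu, 2026). The limit found here is present without any barrier. Karoni et al. (2023, 2026) design optimizers whose friction is driven by kinetic energy, and the later paper compares them with Adam. We know of no earlier lower bound of the kind below, or exact rate for (1).

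Several of our tools are standard. We use virial and energy identities, whose stationary versions for SGD appear in Yaida (2019). We also use the martingale decomposition of Gordin (1969) and the upcrossing argument of stochastic approximation. Theorem 2(c) is a quadratic strong law in the sense of Pelletier (1998), for step sizes generated by the thermostat. It is known that splitting schemes can separate the temperature of positions from that of momenta (Leimkuhler and Matthews, 2013).

## 3 Limits on Cooling

### 3.1 Step sizes tuned to the horizon

**Assumption 1.** The gradient $\nabla U$ is Lipschitz, $U(\theta)-\bar U\ge\mu|\theta-\theta^*|^2$ for some $\mu>0$, and $\theta_0\ne\theta^*$. The noise satisfies $\mathbb E_{t-1}\xi_t=0$, $|\xi_t|\le G$, and $\mathbb E_{t-1}\xi_{t,i}^2\ge\sigma^2>0$ for every coordinate $i$.

The potential may have other local minima, and the noise may depend on the state.

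**Theorem 1.** *Let Assumption 1 hold and let $\rho=1$. Fix $\lambda$, $C_0$ and $\beta_{\min}>0$. For every $\varepsilon>0$ there are $c>0$ and $L_0$ such that*
$$\mathbb P\big(\hat U-\bar U\ge cL^{-1/2}\big)\ge1-\varepsilon$$
*for all $L\ge L_0$, all $0<h\le(\log L)^{-2}$, all deterministic $t_b$, and all deterministic schedules with $\beta_t\ge\beta_{\min}$. In particular, the bias is $\Omega(L^{-1/2})$ and the MSE is $\Omega(L^{-1})$, uniformly over these choices.*

The schedule need not be monotone. The range of $h$ contains every step size for which (3) is below $L^{-1/2}$. Hence (3), with a constant independent of $h$ and $L$, fails for every problem satisfying Assumption 1.

The obstruction is not a lack of information. On strongly convex problems, projected SGD with steps of order $1/t$ has bias $O(\log L/L)$ (Hazan et al., 2007).

### 3.2 A fixed step size

We now allow the RMSprop preconditioner and study exploration, so $t_b=\infty$.

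**Assumption 2.**

- $U$ is $C^2$, its gradient is bounded and Lipschitz, and $\nabla^2U(\theta^*)\succ0$.
- $\inf_{|\theta-\theta^*|\ge r}U(\theta)>\bar U$ for every $r>0$.
- The $\xi_t$ are bounded, identically distributed, and independent of $\mathcal F_{t-1}$. Coordinate $i$ has a symmetric law with variance $\sigma_i^2>0$.
- The schedule is deterministic and nondecreasing, with $\beta_t\ge c_0t^\gamma$ for some $c_0,\gamma>0$.

We impose symmetry because RMSprop-type scaling can otherwise move the limit away from the minimizer (Reddi et al., 2018). Define discount weights and an *effective memory* by
$$\omega_{s,t}=\exp\Big(-\sum_{r=s}^{t-1}\bar\tau_r\Big),\qquad n_t=\sum_{s=1}^{t-1}\omega_{s,t}\le t .$$

**Theorem 2.** *Let Assumption 2 hold, and fix any $h>0$ and $\rho\in[0,1]$. The following hold almost surely.*

*(a) As $t\to\infty$,*
$$u_t=-\frac{g_t\tilde f_t+o(1)}{\big(\sum_{s<t}\omega_{s,t}\,g_s^2\tilde f_s^2\big)^{1/2}} .$$

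*(b) Either $\liminf_tU(\theta_t)>\bar U$, or $\theta_t\to\theta^*$. The second case holds if $\inf_{|\theta-\theta^*|\ge r}|\nabla U(\theta)|>0$ for every $r>0$.*

*(c) If $\theta_t\to\theta^*$, then*
$$\hat U-\bar U\sim\frac{\kappa}{L}\sum_{t=2}^Ln_t^{-1/2}.$$

*The constant $\kappa>0$, given in (11), depends only on $\rho,\lambda,N$ and the marginal laws of the noise. For $\rho=1$ it equals $\sum_i\sigma_i/(4\sqrt\lambda)$.*

At zero temperature all weights equal one. Part (a) is then the AdaGrad update (Duchi et al., 2011) for the preconditioned gradients, and the learning rate $\eta$ has cancelled. At positive temperature it is the same update with forgetting rate $\bar\tau_t$.

Since $n_t\le t$, parts (b) and (c) and Fatou's lemma give the best possible constant.

**Corollary 3.** *In the setting of Theorem 2, $\liminf_L\sqrt L(\hat U-\bar U)\ge2\kappa$ almost surely. Consequently $\liminf_L\sqrt L\cdot\mathrm{Bias}\ge2\kappa$ and $\liminf_LL\cdot\mathrm{MSE}\ge4\kappa^2$. If $\sum_t1/\beta_t<\infty$, then $\sqrt L(\hat U-\bar U)\to2\kappa$ almost surely on the event $\theta_t\to\theta^*$.*

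## 4 Illustration

**Polynomial cooling.** Chen et al. (2016) train their networks with $\beta_t=\beta_1t^\gamma$ and $0.1\le\gamma\le1$. For this family, Theorem 2 gives the following on convergent runs.

| Exponent | $n_t\sim$ | $\hat U-\bar U\sim$ |
|---|---|---|
| $0<\gamma<1$ | $\beta_t/\eta$ | $\dfrac{\kappa\sqrt{\eta/\beta_1}}{1-\gamma/2}\,L^{-\gamma/2}$ |
| $\gamma=1$ | $t/(1+\eta/\beta_1)$ | $2\kappa\sqrt{1+\eta/\beta_1}\,L^{-1/2}$ |
| $\gamma>1$ | $t$ | $2\kappa L^{-1/2}$ |

A Gibbs distribution near a nondegenerate minimizer has mean excess loss about $p/(2\beta_t)$. For $\gamma<1$, the loss of Santa instead scales as the *square root* of the temperature. For $\gamma>1$, the schedule no longer affects the leading term.

**The order in Theorem 1 is attained.** Take $U(\theta)=\theta^2/2$, $\rho=\lambda=C_0=1$ and $t_b=1$. The pair $(\theta_t,u_t/h)$ follows a linear recursion with noise variance $O(h^2)$ and matrix
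$$I+h\begin{pmatrix}0&1\\-1&-1\end{pmatrix}+O(h^2).$$
For small $h$ this matrix contracts a fixed quadratic norm by a factor $1-ch$. Thus $\mathbb E\theta_t^2\le C(e^{-cht}+h)$, and $h=L^{-1/2}$ gives bias $O(L^{-1/2})$.

## 5 Conclusions

In both regimes studied, gradient noise limits an annealed thermostat with a constant step size to an average excess loss of order $L^{-1/2}$. At a fixed step size we also obtained the exact constant, by showing that the friction becomes an AdaGrad-type accumulator.

Theorem 1 does not cover the adaptive preconditioner. Neither theorem covers the Euler scheme, step sizes that decrease during the run, or horizon-dependent step sizes above $(\log L)^{-2}$. The exact rate in Theorem 2 is pathwise; in expectation we prove only the lower bound.

# Supplementary Material

We translate so that $\theta^*=0$, and drop the coordinate index when working in one coordinate. Constants $c,C>0$ may change between lines.

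If $D_t$ are conditionally sub-Gaussian martingale differences with predictable variance proxies $s_t^2$, the exponential supermartingale gives, for $k,y>0$,
$$\mathbb P\Big(\exists t:\ \sum_{j\le t}D_j\ge\frac k2\sum_{j\le t}s_j^2+\frac yk\Big)\le e^{-y}.\tag{4}$$
In particular, $\sum D_j=o(\sum s_j^2)+O(1)$ almost surely.

## A Control of the Friction

Sections A and B use the hypotheses of Theorem 1, and constants do not depend on $L,h,t_b$ or the schedule. We take $\lambda=1$; rescaling $\theta$ shows that other values change only constants. Thus
$$F_t=-\eta f_t+\nu_t,\qquad \nu_t=-\eta\xi_t+\sqrt{2h\tau_t}\,\zeta_t,$$
and $\nu_t$ has variance proxy $Ch^3$.

We need a small-ball estimate. There is $q>0$ such that, for all $k\ge1$ and all $\mathcal F_s$-measurable $y$ and $m\in[e^{-1/2},e^{-1/4}]$,
$$\mathbb P\Big(\Big|y+\sum_{j=1}^km^{2j-1}\nu_{s+j}\Big|\ge c\eta\ \Big|\ \mathcal F_s\Big)\ge2q.\tag{5}$$
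Indeed, the sum consists of a part bounded by $C\eta$ and a Gaussian part, say of variance $z^2$. It has mean zero, variance at least $c\eta^2+z^2$, and fourth moment at most $C(\eta^4+z^4)$. The Paley–Zygmund inequality gives (5).

**Lemma 4.** *With probability tending to one as $L\to\infty$, uniformly in the tuning, every coordinate satisfies $a_t\ge-1$ for $t\le L+1$ and $|u_t|\le5$ for $t<\min(t_b,L+1)$. On the same event, for $t\le L$,*
$$e^{a_{t+1}}\le e^{a_t}+C(u_{t-1}^2+F_t^2).\tag{6}$$

*Proof.* Let $S$ be the first time that some coordinate has $a_S<-1$. We work on an event of probability tending to one where $|u_0|$ and $\max_{t\le L}|\nu_t|$ are $o(1)$.

*Bounded momentum.* We show by induction that $m_t^{-2}|u_{t-1}|\le2$ and $|F_t|/m_t\le3$ in all coordinates, for $t<\min(S,t_b,L+1)$. These bounds imply $|u_t|\le5$, and they hold at $t=1$.

For $t\ge2$ we have $a_t=a_{t-1}+u_{t-1}^2-\bar\tau_{t-1}$. Hence
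$$m_t^{-2}|u_{t-1}|\le e^{1+o(1)}e^{-u_{t-1}^2}|u_{t-1}|\le2 .$$
The induction hypothesis and the Lipschitz gradient give $F_t-F_{t-1}=o(1)$. By (2), $|F_{t-1}|/m_{t-1}\le|u_{t-1}|+2$. Therefore
$$|F_t|/m_t\le e^{o(1)}e^{-u_{t-1}^2/2}(|u_{t-1}|+2)+o(1)\le3,$$
which completes the induction.

For $t<S$, either $\chi_t=0$ or $|u_t|\le5$. So $e^{a_{t+1}}\le e^{a_t}+Cm_t^2u_t^2$, and (2) gives (6) for these $t$. During exploration $|F_t|\le CL$, so $a_t\le C\log L$ for $t\le\min(S,L+1)$.

*No large negative friction.* Suppose $S\le L+1$, with $a_{S,i}<-1$. Then $S\le t_b$. Friction falls by at most $\eta/\beta_{\min}$ per step. So $S$ is preceded by a window $I$ of $\lfloor\beta_{\min}/(2\eta)\rfloor$ steps on which $a_{t,i}\in[-1,-1/2]$. Summing (2) over this window gives
$$\sum_{t\in I}u_{t,i}^2\le1,\qquad\sum_{t\in I}|u_t|^2\le C\log L .$$

Let $k=\lceil4\log(1/\eta)\rceil$, and consider the blocks $\{s,\dots,s+k\}\subset I$ with $s$ divisible by $k$. There are at least $c/(k\eta)$ of them. By Markov's inequality, on all but a fraction $q$ of these blocks the two sums above are at most $Ck\eta$ and $Ck\eta\log L$.

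On such a block, $|u_{t,i}|\le C\sqrt{k\eta}$ and $a_{t,i}$ varies by at most $Ck\eta$. The gradient varies by at most $Ck\sqrt{\eta\log L}=o(1)$, because $\log L\le\eta^{-1/4}$. Freeze $m=m_{s+1,i}$ and $f=f_{s+1,i}$, which are $\mathcal F_s$-measurable. In coordinate $i$, (2) becomes
$$mu_t-m^{-1}u_{t-1}=-\eta f+\nu_t+o(\eta),\qquad s<t\le s+k.$$
Multiply the equation at $t=s+j$ by $m^{2j-1}$ and sum. Since $m^{2k}\le\eta^2$, we get
$$u_s-\eta f\sum_{j=1}^km^{2j-1}+\sum_{j=1}^km^{2j-1}\nu_{s+j}=o(\eta).$$

By (5), the event that $m$ is in the stated range and this relation holds has conditional probability at most $1-2q$. By Azuma's inequality, it occurs on a fraction $1-q$ of the blocks of a given window with probability at most $e^{-c/(k\eta)}$. A union bound over windows and coordinates gives
$$\mathbb P(S\le L+1)\le o(1)+CLe^{-c/(k\eta)}=o(1).\qquad\square$$

## B Proof of Theorem 1

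Put $\Lambda=\sqrt L$. If the theorem fails, there is a sequence $L\to\infty$, with tunings and deterministic numbers $R=o(\Lambda)$, such that
$$\mathcal E=\Big\{\sum_{t=0}^L|\theta_t|^2\le R\Big\}$$
has probability bounded away from zero. Along a subsequence, $h\Lambda$ is either bounded or tends to infinity.

### B.1 Bounded $h\Lambda$

Let $S$ be the first time that $|\theta_t-\theta_0|>|\theta_0|/2$. For $t\le\min(S,\Lambda)$, the gradient $f_t$ is bounded and $a_t\ge-C\eta\Lambda\ge-Ch$. Hence
$$\mathbb E_{t-1}|u_t|^2\le(1+Ch)|u_{t-1}|^2+Ch^3.$$
It follows that $\mathbb E[|u_t|^2\mathbf 1_{t\le S}]\le Ch^2$ for $t\le\Lambda$. Markov's inequality for the path length gives $\mathbb P(S\le k)\le Chk$ for $k\le\Lambda$.

On $\mathcal E$ we have $S\le4R/|\theta_0|^2$. Thus $\mathbb P(\mathcal E)\le ChR\to0$, a contradiction.

### B.2 Unbounded $h\Lambda$

Now $1/L=o(\eta)$, and we may enlarge $R$ so that $1/h\le R=o(\Lambda)$. All estimates below hold on the intersection of $\mathcal E$ with the event of Lemma 4, and $O_P,o_P$ refer to that intersection. Fix one coordinate. Note that $\sum f_t^2\le CR$.

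**A virial identity.** Let $x_t=\theta_{t-1}+u_{t-1}/2$, so that $x_{t+1}=x_t+u_t$. Take predictable weights $W_t\ge0$ that vanish for $t\ge L$, and set
$$A_t=W_tm_t,\qquad B_t=W_t/m_t,\qquad Q_t=A_t-B_{t+1}.$$
Multiply (2) by $2W_tx_t$. Use $2x_tu_t=x_{t+1}^2-x_t^2-u_t^2$ and $2x_{t+1}u_t=x_{t+1}^2-x_t^2+u_t^2$, and sum by parts:
$$\sum_{t=1}^L(A_t+B_{t+1})u_t^2=-2\sum_{t=1}^LW_tx_tF_t+\sum_{t=2}^L(Q_{t-1}-Q_t)x_t^2-Q_1x_1^2-2B_1x_1u_0.\tag{7}$$
Here $Q_{t-1}-Q_t=(A_{t-1}-A_t)+(B_{t+1}-B_t)$.

Both choices of weights below satisfy $W_t\le C$ and $W_1-W_2=O_P(h)$. Since $u_0,a_1,a_2=O_P(h)$, the last two terms of (7) are $O_P(h)$. By (4) with $k=1/h$, the first term on the right is at most
$$C\eta\Big(R+\sum_tW_tx_t^2\Big)+O_P(h).$$
Recall also that $h\le\eta R$.

**Step 1: small loss forces small kinetic energy.** Take $W_t=w_t/m_t$ with $w_t=(1-t/L)_+$, and let $K=\sum_{t=1}^Lw_tu_t^2$. Then $A_{t-1}-A_t=1/L$. Since $a_{t+1}\ge a_t-C\eta$, we also have $B_{t+1}-B_t\le C\eta w_t$.

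Use $x_t^2\le2\theta_{t-1}^2+u_{t-1}^2/2$ and $w_{t-1}\ge1/L$ in (7). This gives
$$K\le K/2+C\eta(K+R)+O_P(h).$$
With $J=\lfloor L/2\rfloor$, we conclude that
$$\sum_{t=0}^Ju_t^2=O_P(\eta R),\qquad\sum_{t=1}^Jx_t^2=O_P(R).\tag{8}$$

**Step 2: small kinetic energy forces small friction.** Summing (2) and using $a_{J+1}\ge-1$ gives $\sum_{t\le J}\bar\tau_t\le1+a_1+O_P(\eta R)$. The left side is deterministic. So, for large $L$,
$$\sum_{t\le J}\bar\tau_t\le H:=2+\eta\Lambda .$$
It follows that $\sum_{t\le J}F_t^2=O_P(\eta^2L+hH)$. Summing (6) gives $\max_{t\le J+1}e^{a_t}\le1+O_P(\eta\Lambda+\eta^2L)$. Hence
$$\bar m:=\max\Big(1,\max_{t\le J+1}m_t\Big)=1+O_P(\eta\Lambda).$$

**Step 3: a weighted kinetic bound.** Put $\epsilon=8H/L=o(\eta)$. Define deterministic weights by $W_t=0$ for $t\ge J$ and
$$W_{t-1}=\epsilon+(1-\epsilon)e^{-\bar\tau_{t-1}/2}W_t,\qquad2\le t\le J.$$
Then $0\le W_t\le1$ and $|W_{t-1}-W_t|\le C\eta$. Summing the inequality $1-W_{t-1}\le(1-\epsilon)(1-W_t)+\bar\tau_{t-1}/2$ gives $\epsilon\sum_{t<J}(1-W_t)\le H$. Thus $\sum_tW_t\ge L/4$ for large $L$.

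Since $m_t\ge e^{-\bar\tau_{t-1}/2}m_{t-1}$, we have
$$A_{t-1}-A_t\le\epsilon\bar m=O_P(1/L+\eta^2)=o_P(\eta),\qquad B_{t+1}-B_t\le C\eta.$$
Now (7) and (8) give
$$\sum_tW_tm_tu_t^2=O_P(\eta R).\tag{9}$$

**Step 4: the noise cannot be absorbed.** Write $m_tu_t=y_t+\nu_t$, where $y_t=m_t^{-1}u_{t-1}-\eta f_t$ is predictable. Squaring and summing with the weights of Step 3 gives
$$\sum_tW_t\nu_t^2\le\sum_t\big(W_tm_t^2-W_{t+1}m_{t+1}^{-2}\big)u_t^2+C\eta\sum_{t\le J}|u_{t-1}f_t|-2\sum_tW_ty_t\nu_t .$$
We bound the three terms on the right.

- Considering $\bar m\le2$ and $\bar m>2$ separately shows that $m_t^2-m_{t+1}^{-2}\le Cm_t(\bar m-1)$. By (8) and (9), the first term is at most $O_P(\eta\Lambda\cdot\eta R)+O_P(\eta^2R)$.
- By Cauchy–Schwarz and (8), the second term is $O_P(h^3R)$.
- Since $\sum_{t\le J}y_t^2=O_P(\eta R)$, inequality (4) bounds the third term by $O_P(h^{5/2}R^{1/2})=O_P(h^3R)$.

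Each bound is $o_P(\eta^2L)$, because $R=o(\Lambda)$ and $h\Lambda\to\infty$.

On the other hand, (5) with $k=1$ and $y=0$ shows that $|\nu_t|\ge c\eta$ with conditional probability at least $2q$. Since $\sum W_t\ge L/4$, Azuma's inequality shows that the left side is at least $c\eta^2L$ with probability tending to one. This contradicts the lower bound on $\mathbb P(\mathcal E)$. $\square$

## C Proof of Theorem 2

Constants may now depend on $h$ and the schedule. Bounds written with $O(\cdot)$ hold almost surely for all large $t$. A predictable multiplier obeying such a bound can be truncated before applying (4), which changes only finitely many terms.

We have $n_{t+1}=e^{-\bar\tau_t}(n_t+1)$, and $\bar\tau_t$ is nonincreasing. By induction $n_t$ is nondecreasing, and therefore $\bar\tau_tn_t\le1$. Also $n_t\ge ct^{\min(\gamma,1)}$ for $t\ge2$, and $n_{t+1}/n_t\to1$.

For one coordinate, let $\xi$ be an independent copy of the noise and define
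$$v^+(v,y)=\rho v+(1-\rho)y^2/N^2,\qquad\Gamma(v,y)=\big(\lambda+\sqrt{v^+(v,y)}\big)^{-1/2},$$
$$\bar\Gamma(v,y,f)=\mathbb E\,\Gamma\big(v^+(v,y),f+\xi\big),\qquad\Psi(v,y,f)=\tfrac12\,y\,\Gamma\,(\Gamma+\bar\Gamma).$$
Along the algorithm all arguments stay in a bounded set. Before taking expectations, each of the factors $\Gamma,\bar\Gamma$ has the form $\varphi(y)=(\lambda+\sqrt{A+A'y^2})^{-1/2}$ with $A,A'\ge0$. Such a function satisfies $0\le-y\varphi'/\varphi\le\frac12-c$.

Hence $y\Gamma$ and $\Psi$ are odd in $y$, with $y$-derivatives in $[c,C]$. The functions $\Gamma,\bar\Gamma,\Psi,\partial_y\Psi$ are Lipschitz in $(\sqrt v,y,f)$.

### C.1 Proof of (a)

Put $Y_t=m_t^2u_t^2=(m_t^{-1}u_{t-1}+F_t)^2$. By (2),
$$m_{t+1}^2=e^{-\bar\tau_t}m_t^2e^{u_t^2}\ge e^{-\bar\tau_t}(m_t^2+Y_t).$$
The noise is nondegenerate and $y\Gamma$ has derivative at least $c$. So $\mathbb P(Y_t\ge c\mid\mathcal F_{t-1})\ge c$, whatever the value of $m_t^{-1}u_{t-1}$. Apply Azuma's inequality to these indicators with weights $\omega_{s,t}$. The failure probability is at most $e^{-cn_t}$, so Borel–Cantelli gives $m_t^2\ge cn_t$ eventually.

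The injected noise tends to zero almost surely, so $F_t=O(1)$. It follows that $u_t=O(n_t^{-1/2})$ and $Y_t=\eta^2g_t^2\tilde f_t^2+o(1)$. Therefore $m_{t+1}^2=e^{-\bar\tau_t}(m_t^2+\eta^2g_t^2\tilde f_t^2+o(1))$, which gives
$$m_t^2=\eta^2\sum_{s<t}\omega_{s,t}g_s^2\tilde f_s^2+o(n_t)\asymp n_t .$$
Substituting in (2) proves (a).

### C.2 Proof of (b)

Put $\delta_t=\eta/m_t\asymp n_t^{-1/2}$ and $\bar g_t=\bar\Gamma(v_{t-1},\tilde f_t,f_t)$. Then $\mathbb E_tg_{t+1}=\bar g_t+O(n_t^{-1/2})$. The shifted position $z_t=\theta_{t-1}+\bar g_{t-1}u_{t-1}/2$ satisfies
$$z_{t+1}-z_t=\tfrac12(g_t+\bar g_t)u_t+\tfrac12(g_t-\bar g_{t-1})u_{t-1}.$$

Let $\Psi_t=\Psi(v_{t-1},\tilde f_t,f_t)$. By oddness and symmetry, $\mathbb E_{t-1}\Psi_t=M_tf_t$, where
$$M_t=\int_0^1\mathbb E_\xi\,\partial_y\Psi(v_{t-1},sf_t+\xi,f_t)\,ds\in[c,C].$$
Substituting the update for $u_t$ gives
$$z_{t+1}=z_t-\delta_t(M_tf_t+D_t)+O(1/n_t),\tag{10}$$
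with
$$D_t=\Psi_t-M_tf_t-\frac{(g_t-\mathbb E_{t-1}g_t)u_{t-1}}{2\delta_t}-\frac{(g_t+\bar g_t)\sqrt{2h\tau_tg_{t-1}}}{2\eta}\,\zeta_t .$$
The $D_t$ are martingale differences with variance proxies $O(1)$, and $D_t=O(1)$.

Smoothness of $U$ and (10) imply
$$U(z_{t+1})-U(z_t)\le n_t^{-1/2}\big(-c|f_t|^2+D_t'+o(1)\big),$$
where the $D_t'$ are martingale differences with variance proxies $O(1)$. For every $c'>0$, apply (4) from time $s$ with $k$ proportional to $\sqrt{n_s}$. Since $n_r\ge n_s$ for $r\ge s$, Borel–Cantelli gives
$$\limsup_{s\to\infty}\ \sup_{t\ge s}\ \sum_{r=s}^tn_r^{-1/2}(D_r'-c')\le0 .$$

For small $\epsilon>0$, the gradient is bounded away from zero on $\{\epsilon\le U-\bar U\le2\epsilon\}$. The increments of $z_t$ and the difference $z_t-\theta_{t-1}$ tend to zero. The last two displays therefore allow only finitely many upcrossings of $[\epsilon,2\epsilon]$ by $U(z_t)-\bar U$. This proves the dichotomy.

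Under the additional gradient condition, the first alternative would keep $|f_t|$ away from zero. Since $\sum n_t^{-1/2}=\infty$, this would force $U(z_t)\to-\infty$, which is impossible.

### C.3 Proof of (c)

Work on the event $\theta_t\to0$. Extend the noise independently to nonpositive times, and define the stationary sequences
$$\hat v_t=\frac{1-\rho}{N^2}\sum_{k\ge0}\rho^k\xi_{t-k}^2\quad(\hat v_t=0\text{ if }\rho=1),\qquad\hat g_t=\Gamma(\hat v_{t-1},\xi_t),$$
$$\hat M_t=\mathbb E_{t-1}\partial_y\Psi(\hat v_{t-1},\xi_t,0),\qquad\hat D_t=\Psi(\hat v_{t-1},\xi_t,0)+\tfrac12(\hat g_t-\mathbb E_{t-1}\hat g_t)\,\hat g_{t-1}\xi_{t-1}.$$
Since $f_t\to0$ and $u_{t-1}/\delta_t=-g_{t-1}\tilde f_{t-1}+o(1)$, the differences $g_t-\hat g_t$, $M_t-\hat M_t$ and $D_t-\hat D_t$ tend to zero. For coordinate $i$, set
$$P_i=\mathbb E[\hat g_t^2\xi_t^2],\qquad\bar M_i=\mathbb E\hat M_t,\qquad V_i=\mathbb E\hat D_t^2,\qquad\kappa=\frac14\sum_{i=1}^p\frac{V_i}{\bar M_i\sqrt{P_i}}.\tag{11}$$
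All these numbers are positive. For $V_i$, note that the first term of $\hat D_t$ is nonzero and odd in $\xi_t$, while the second is even. If $\rho=1$, then $P_i=\sigma_i^2/\lambda$, $\bar M_i=1/\lambda$ and $V_i=\sigma_i^2/\lambda^2$, which gives the stated value of $\kappa$.

**Averaging.** Let $Z_t$ be any of $\hat g_t^2\xi_t^2$, $\hat M_t$ and $\hat D_t^2$. It is bounded, and its dependence on past noise decays geometrically. So $T_t=\sum_{k\ge1}(\mathbb E_tZ_{t+k}-\mathbb EZ_t)$ is bounded, and
$$Z_t-\mathbb EZ_t=\Delta_t+T_{t-1}-T_t$$
with bounded martingale differences $\Delta_t$. For predictable weights $w_t$, summation by parts gives
$$\sum_tw_t(Z_t-\mathbb EZ_t)=\sum_tw_t\Delta_t+O\Big(\max_t|w_t|+\sum_t|w_{t+1}-w_t|\Big).$$

Write $\Omega_L=\sum_{t=2}^Ln_t^{-1/2}$ and $X_L=\sum_{t\le L}|z_t|^2$. We use three choices of weights.

- The weights $\omega_{s,t}$, with Azuma's inequality and Borel–Cantelli, give $m_t^2\sim\eta^2P_in_t$. Thus $\delta_t\sim(P_in_t)^{-1/2}$.
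- The weights $n_t^{-1/2}$ then give $\sum_{t\le L}\delta_tD_t^2\sim V_i\Omega_L/\sqrt{P_i}$.
- The weights $z_tf_t$ have increments $o(n_t^{-1/2})$. They give $\sum_{t\le L}M_tz_tf_t=\bar M_i\sum_{t\le L}z_tf_t+o(\Omega_L+X_L)$.

**The loss.** Squaring (10) in one coordinate gives
$$\frac{z_{t+1}^2-z_t^2}{2\delta_t}=-M_tz_tf_t-z_tD_t+\tfrac12\delta_tD_t^2+o(n_t^{-1/2}).$$
By (2) and $\bar\tau_tn_t\le1$, we have $|\delta_{t+1}^{-1}-\delta_t^{-1}|=O(n_t^{-1/2})$. Also $\sqrt{n_L}\le L/\sqrt{n_L}=O(\Omega_L)$. Since $z_t\to0$, summation by parts shows that the left side sums to $o(\Omega_L)$. By (4), $\sum z_tD_t=o(X_L)+O(1)$.

Divide by $\bar M_i$ and sum over the coordinates:
$$\sum_{t\le L}\langle z_t,f_t\rangle=2\kappa\Omega_L+o(\Omega_L+X_L).$$
The Hessian at the origin is positive definite, and $z_t-\theta_{t-1}=O(n_t^{-1/2})$. Hence
$$\langle z_t,f_t\rangle=(2+o(1))\big(U(\theta_{t-1})-\bar U\big)+o(n_t^{-1/2})\ge c|z_t|^2-o(n_t^{-1/2}).$$
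The inequality gives $X_L=O(\Omega_L)$. The equality then gives $\sum_{t\le L}(U(\theta_t)-\bar U)\sim\kappa\Omega_L$, which is (c). $\square$
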